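# Slow decay makes near-optimal estimation of compressible state-space models tractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the memory of a compressible state-space model helps or hinders the recovery of its innovations. For i.i.d. Gaussian measurements, any sublinear sparsity and any amplitude profile, we determine the optimal mean squared error. We then give a greedy estimator, with running time linear in the length of the recording, that attains this error from fewer than $1/|\theta|$ times as many measurements, where $\theta$ is the state transition parameter. The factor does not depend on the noise level or on the amplitudes. Without memory, no such factor is known for any polynomial-time method. For calcium spikes with $\theta=0.95$, the estimator is asymptotically within 5.3% of the limit for all decoders and all non-adaptive matrices of the same power, whereas $\ell_1$-minimization can miss that limit by an arbitrarily large factor.

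## I. Introduction

Calcium traces, like many other recordings of transient events, are sums of sparse pulses that decay slowly. Kazemipour et al. [1], [2] model them by a state $x_t=\theta x_{t-1}+w_t\in\mathbb R^p$ with about $s$ significant innovations per frame, observed through compressive measurements. Building on the differential $\ell_1$-minimization of Ba et al. [3], they prove stable recovery from order $s\log p$ measurements per frame. Their error bound grows like $1/(1-\theta)$, so memory enters the theory as a cost. Related work studies phase transitions of convex decoders for calcium imaging [4], message passing for time-varying signals [5], and recursive recovery [6].

The memoryless problem is better understood. For $s$ equal spikes and an i.i.d. Gaussian matrix, recovery becomes possible at $2s\log(p/s)/\log(1+\mathrm{SNR})$ measurements [7], and the optimal error is known for finitely many amplitude levels [8], in each case for a range of sparsities. At fixed SNR, however, the known polynomial-time guarantees require at least $2s\log(p/s)$ measurements; see [7], [9]. The ratio of these two counts is unbounded, and the gap is conjectured to be computational [10].

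In this paper we ask what memory does to this gap. We show that every $\theta\ne0$ reduces it to a factor of at most

$$\frac1\eta=\frac{\log(1/\theta^2)}{1-\theta^2}<\frac1{|\theta|}. \tag{1}$$

This holds for arbitrary amplitude profiles, including the power laws that define compressibility. The matrices have i.i.d. entries and are drawn afresh in each frame, instead of being nested as in [1]. Occasional frames have more rows, at negligible average cost.

The mechanism comes from coding theory. Exponentially decaying powers let successive decoding of superposition codes reach capacity [11]. Spatial coupling closes similar gaps through seeded band matrices [12]–[15], and is analyzed by shifting a profile against a potential [16]. In those works the structure is engineered. Here the decay of the state supplies it, and we bound the loss that remains at a fixed, finite memory. The estimator is a reweighted form of stagewise and simultaneous matching pursuit [17], [18].

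Section II sets up the model. Section III derives the optimal error and analyzes the estimator. Section IV treats calcium spikes, and Section V concludes.

## II. Notation and Problem Formulation

We write $x(j)$ for the $j$th entry of $x$, $(x)_J$ for $x$ with the entries outside $J$ set to zero, and $\|\cdot\|$ for the Euclidean or operator norm. Logarithms are natural. The model is

$$x_t=\theta x_{t-1}+w_t,\qquad y_t=A_tx_t+v_t,\qquad t\in[T],\quad x_0=0. \tag{2}$$

Here $0<|\theta|<1$, the matrix $A_t\in\mathbb R^{n_t\times p}$ has i.i.d. $\mathcal N(0,1)$ entries, and $v_t\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2=\nu s$.

Fix a bounded, nonincreasing, square-integrable *profile* $f:[0,\infty)\to[0,\infty)$. Each $w_t$ is a uniformly random permutation of a fixed vector whose $i$th largest magnitude is $f(i/s)$. All permutations, matrices and noise vectors are independent. The profile $f=1_{[0,1]}$ gives $s$ equal spikes, and $f(r)=\min(1,r^{-1/\xi})$ with $0<\xi<1$ gives compressible innovations. Put

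$$q=\theta^2,\qquad \gamma=(1-q)\nu,\qquad \ell=\log(p/s),\qquad \mathcal E(r)=\int_r^\infty f^2 .$$

We write $n_t=2\alpha_ts\ell$, ignoring rounding. The *rates* $\alpha_t$ stay in a fixed compact subset of $(0,\infty)$, and $\bar\alpha$ is their average. The risk of an estimator is

$$\mathcal R(\hat w)=\frac1{sT}\sum_t\mathbb E\|\hat w_t-w_t\|^2,$$

and $\mathcal R(\hat x)$ is defined in the same way.

All limits are taken as $s,\ p/s,\ T\to\infty$ at arbitrary relative speeds, with $\theta,\nu,f$ fixed. The symbols $o(\cdot)$ and $o_P(\cdot)$ are uniform in $t$, and for vectors they refer to the norm. We use the following fact [19].

**(G)** The singular values of an $n\times k$ standard Gaussian matrix, $k\le n$, lie within $\sqrt k+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$.

Let $K=\lfloor\ell^{1/4}\rfloor$. The *head* $H_t$ is the set of positions to which the permutation sends the $Ks$ largest entries. Outside $[T]$ we set $w_t=0$ and $H_t=\emptyset$. Let $N_t=\bigcup_{|u-t|\le K}H_u$, so that $|N_t|=O(s\sqrt\ell)$.

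**Lemma 1.**

1. $\|x_t\|_\infty=O(1)$ and $\|x_t\|^2\le sV_{\max}$, where $V_{\max}=\mathcal E(0)/(1-|\theta|)^2$. The part of $w_t$ outside $H_t$, and the part of $x_t$ outside $\bigcup_{0\le k<K}H_{t-k}$, are $o(\sqrt s)$.
2. The expected number of coordinates lying in two of the heads that form $N_t$ is $o(s)$.
3. $\mathbb E\langle|w_t|,|w_u|\rangle=o(s)$ for $t\neq u$, and
$$\mathbb E\sum_j\Big|x_t(j)^2-\sum_{k\ge0}q^kw_{t-k}(j)^2\Big|=o(s).$$

*Proof.* Part 1 follows from $x_t=\sum_k\theta^kw_{t-k}$ and $\|(w_t)_{H_t^c}\|^2\le s\mathcal E(K)$. The expectation in part 2 is at most $(2K+1)^2(Ks)^2/p=o(s)$. In part 3, the first expectation is at most $\|w_1\|_1^2/p$, and $\|w_1\|_1\le s\sqrt{K\mathcal E(0)}+\sqrt{ps\mathcal E(K)}=o(\sqrt{ps})$. Expanding $x_t(j)^2$ gives the second claim. ∎

## III. Theoretical Results and Algorithm Development

### A. The Optimal Error

Define the potential

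$$\Psi_\alpha(r)=r+\alpha\log\big(\gamma+\mathcal E(r)\big),\qquad r\ge0 .$$

Let $r_\alpha$ be its largest minimizer and put $D(\alpha)=\mathcal E(r_\alpha)$. Call $\alpha$ *regular* if the minimizer is unique. All but countably many $\alpha$ are regular, since uniqueness holds wherever the concave function $\alpha\mapsto\min\Psi_\alpha$ is differentiable.

**Theorem 1 (Optimal Error).** *Let $\alpha$ be regular and $\epsilon>0$. There is $\omega>0$ with the following property. If $\alpha_t\ge\alpha$ for all $t$ and $\bar\alpha\le\alpha+\omega$, then the minima of $\mathcal R(\hat w)$ and of $(1-q)\mathcal R(\hat x)$ over all estimators are eventually within $\epsilon$ of $D(\alpha)$.*

**Remarks:** Memory acts by multiplying the noise variance by $1-\theta^2$. Setting $\theta=0$ in $\Psi_\alpha$ gives the static formulas of [7], [8]. The slack $\omega$ shows that a sufficiently rare set of larger frames does not change the optimal error.

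*Proof.* Write $D=D(\alpha)$. Let $w'$ be a sample from the posterior given $(A,y)$, and mark its states, heads and other functionals with primes. The pair $(w,w')$ is exchangeable, and the optimal risks are half the normalized expected squared distances between the two copies. Put

$$d_t=x_t-x_t',\qquad \Delta_t=\frac{\|(d_t)_{N_t}\|^2}s,\qquad r_t=\frac{|H_t\cap N_t'|}s,\qquad e_t=\frac{\|(w_t)_{H_t\setminus N_t'}\|^2}s .$$

Deleting $sr_t$ entries from the head leaves

$$e_t\ge\mathcal E(r_t)-o(1). \tag{3}$$

*Step 1: a lower bound on the differential entropy $h(y|A)$.* Let $\Gamma=\ell\sum_t|H'_t\cap N_t|$. Fix $w$ and draw $w'$ from the prior $\pi$. The sets $H_t'$ are then independent, and each contains a given $m$-set with probability at most $(Ks/p)^m$. Hence

$$\sum_{w'}\pi(w')e^{\Gamma}\le\prod_t(1+K)^{|N_t|}=e^{o(Ts\ell)}. \tag{4}$$

Let $U_t$ be the span of $x_t$ and the coordinate vectors indexed by $N_t$, and let $P_t$ be the orthogonal projection onto it. Let $\mathcal H$ be the $\sigma$-field generated by $w$, the noise, and the restrictions $A_t|_{U_t}$. Then $y$ is $\mathcal H$-measurable.

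For fixed $w'$, integrate out the rest of $A$. This shows that $\mathbb E[p(y|w',A)\mid\mathcal H]$ is a product over $t$ of centered isotropic Gaussian densities, with variances at least $\sigma^2$, evaluated at

$$b_t=A_t(x_t-P_tx_t')+v_t .$$

Each factor is at most $(2\pi\sigma^2)^{-n_t/2}$. Maximizing over the variance, it is also at most $(2\pi e\|b_t\|^2/n_t)^{-n_t/2}$.

Since $\dim U_t=o(n_t)$, (G) gives an event $G_t\in\mathcal H$ of probability $1-o(1)$ on which $\|b_t\|^2/n_t\ge(1-o(1))s(\nu+\Delta_t)$ for every $w'$. As $\Delta_t$ is bounded, the $t$th factor is at most $e^{-L_t}$, where

$$L_t=\tfrac{n_t}2\Big[\log\big(2\pi es(\nu+\Delta_t)\big)-o(1)-C1_{G_t^c}\Big]$$

and $C$ is a constant.

Now let $w'$ be the posterior sample. Bayes' rule and (4) give

$$\mathbb E\big[p(y|A)e^{\Gamma+\sum_tL_t}\big]=\mathbb E\sum_{w'}\pi(w')\,p(y|w',A)\,e^{\Gamma+\sum_tL_t}\le e^{o(Ts\ell)}.$$

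By exchangeability, $\mathbb E\Gamma=s\ell\sum_t\mathbb Er_t$. Jensen's inequality therefore yields

$$h(y|A)\ge\sum_t\mathbb E\Big[s\ell r_t+\tfrac{n_t}2\log\big(2\pi es(\nu+\Delta_t)\big)\Big]-o(Ts\ell). \tag{5}$$

*Step 2: an upper bound.* Keep the $\lfloor r_\alpha s\rfloor$ largest entries of $w_t$ and round them toward zero to multiples of $1/K$. The result $\tilde w_t$ takes at most $e^{r_\alpha s\ell+o(s\ell)}$ values. By Lemma 1(3), the states driven by $\tilde w$ satisfy $\mathbb E\|x_t-\tilde x_t\|^2\le sD/(1-q)+o(s)$. Conditioning on $\tilde w$ and using the Gaussian maximum entropy bound gives

$$h(y|A)\le\sum_t\Big[s\ell r_\alpha+\tfrac{n_t}2\log\Big(2\pi es\big(\nu+\tfrac D{1-q}\big)\Big)\Big]+o(Ts\ell).$$

Compare this with (5). After cancelling the common terms, the logarithms are bounded, so

$$\frac1T\sum_t\mathbb E\big[r_t+\alpha\log(\gamma+(1-q)\Delta_t)\big]\le\Psi_\alpha(r_\alpha)+O(\omega)+o(1). \tag{6}$$

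*Step 3: decoupling the frames.* Let

$$F_t=\bigcup_{0\le k<K}(H_{t-k}\setminus N'_{t-k}),\qquad \mu_t=\|(d_t)_{N_t\setminus F_t}\|^2/s .$$

The set $F_t$ misses $H'_{t-k}$ for $0\le k<K$, so $(x_t')_{F_t}=o(\sqrt s)$. Lemma 1 then gives

$$\frac{\|(d_t)_{F_t}\|^2}s=\sum_{k\ge0}q^ke_{t-k}+o_P(1),\qquad \Delta_t=\sum_{k\ge0}q^ke_{t-k}+\mu_t+o_P(1). \tag{7}$$

All these quantities are bounded. By concavity, there is a constant $c>0$ such that

$$\log(\gamma+(1-q)\Delta_t)\ge(1-q)\sum_{k\ge0}q^k\log(\gamma+e_{t-k})+c\mu_t-o_P(1).$$

Substituting in (6), with boundary terms of size $O(1/T)$, we obtain

$$\frac1T\sum_t\mathbb E\Big[\Psi_\alpha(r_t)-\Psi_\alpha(r_\alpha)+\alpha\log\frac{\gamma+e_t}{\gamma+\mathcal E(r_t)}+\alpha c\mu_t\Big]\le O(\omega)+o(1).$$

The potential difference is nonnegative. By regularity, it is bounded away from zero outside any neighborhood of $r_\alpha$. The logarithm is at least $-o(1)$ by (3). Hence the time averages of $\mathbb E|e_t-D|$ and $\mathbb E\mu_t$ are eventually as small as we please, provided $\omega$ is small.

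*Step 4: the risks.* The sets $F_t$ and $F_t'$ are disjoint, so

$$\|(d_t)_{F_t}\|^2+\|(d_t)_{F'_t}\|^2\le\|d_t\|^2\le s(\Delta_t+\Delta_t')+o(s).$$

With (7), this proves the claim for the states.

For the innovations, the disjoint sets $H_t\setminus N_t'$ and $H_t'\setminus N_t$ contribute $s(e_t+e_t')+o(s)$ to $\|w_t-w_t'\|^2$. The coordinates outside $H_t\cup H_t'$ contribute $o(s)$. By Lemma 1(2), all but $o_P(s)$ elements of $H_t\cap N_t'$ lie in both $N_t\setminus F_t$ and $N_{t-1}\setminus F_{t-1}$. Since $w_t-w_t'=d_t-\theta d_{t-1}$, the set $H_t\cap N_t'$ contributes at most $2s(\mu_t+\mu_{t-1})+o_P(s)$. The set $H_t'\cap N_t$ is symmetric. ∎

### B. Fast Iterative Solution via Peeling

Every $B$th frame is a *key frame* of rate $\kappa$, and all other frames have rate $\beta$. A *block* runs from one key frame to the next, including both. Blocks are decoded separately, and the at most $2B$ remaining frames are estimated by zero.

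Let $a_{t,j}$ be the $j$th column of $A_t$. In each block, start from the list $J_0=\emptyset$ and perform the following two steps for $i=0,\dots,M-1$.

**Fitting Step:** In each frame, regress $y_t$ on the columns of $A_t$ indexed by $J_i$. Let $\rho_t$ be the residual.

**Selection Step:** Form $J_{i+1}$ by adding to $J_i$ every $j$ with $z_j>1+\delta$, where

$$z_j^2=\frac1{2\ell}\sum_{t\in\text{block}}\frac{\langle a_{t,j},\rho_t\rangle^2}{\|\rho_t\|^2}\qquad(0/0=0). \tag{8}$$

Finally, let $\hat x_t$ be the least squares fit on $J_M$, replaced by zero if its norm exceeds $2\|y_t\|/\sqrt{n_t}$. For each frame of the block after the first, output $\hat x_t$ and $\hat w_t=\hat x_t-\theta\hat x_{t-1}$.

**Theorem 2 (Near-Optimal Recovery in Polynomial Time).** *Let $\alpha,\epsilon>0$ and $\beta>\alpha/\eta$, with $\eta$ as in (1). There are $\delta>0$ and $\kappa\ge\beta$ such that, for every $B\geq1$, some $M$ gives*

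$$\limsup\mathcal R(\hat w)\le D(\alpha)+\epsilon,\qquad \limsup\,(1-q)\mathcal R(\hat x)\le D(\alpha)+\epsilon .$$

*None of $\delta,\kappa,M$ depends on $s$, $p$ or $T$.*

**Remarks:** The average rate is at most $\beta+\kappa/B$, which can be made as close to $\alpha/\eta$ as desired. Writing $|\theta|=e^{-u}$ gives $\eta=|\theta|\sinh(u)/u>|\theta|$. So fewer than $1/|\theta|$ times the measurements of Theorem 1 suffice, key frames included. The running time is linear in $T$ and polynomial in $p$. Once the constants are chosen, the lists are built without reference to $f$, $\nu$ or $\theta$.

The decoding travels backward in time. When the latest innovations have been removed, the earlier ones are visible in the following frames against a geometrically fading background, and the normalization in (8) favors those frames. The next lemma quantifies this.

Fix $\beta_0$ with $\alpha/\eta<\beta_0<\beta$. For a bounded nonnegative sequence $e$ on $\mathbb Z$, define

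$$W_t[e]=\gamma+(1-q)\sum_{k\ge0}q^ke_{t-k},\qquad Q_t[e]=(1-q)\beta_0\sum_{u\ge t}\frac{q^{u-t}}{W_u[e]} .$$

Let $g(Q)=\int f^2\,1\{f^2Q\le1\}$. Consider the recursion

$$\mathsf e^{(1)}_t=\mathcal E(0),\qquad \mathsf e_t^{(i+1)}=g\big(Q_t[\mathsf e^{(i)}]\big),\qquad t\in[B],$$

with $\mathsf e^{(i)}_t=0$ outside $[B]$.

**Lemma 2.** *For every $t\in[B]$, $\lim_i\mathsf e_t^{(i)}\le D(\alpha)$.*

*Proof.* The update preserves order and $\mathsf e^{(2)}\le\mathsf e^{(1)}$, so the iterates decrease to a limit $\mathsf e$. The function $g$ is left-continuous, so $\mathsf e$ is a fixed point. Thus, for $t\in[B]$, we have $\mathsf e_t=\mathcal E(r_t)$, where $r_t$ is now the length of the interval $\{f^2Q_t[\mathsf e]>1\}$.

Suppose that $\underline r=\min_tr_t$ has $\mathcal E(\underline r)>D(\alpha)$. For $t\in\mathbb Z$, define

$$\bar r_t=\min\big(\{r_\alpha\}\cup\{r_u:u\in[B],\ u\ge t\}\big),\qquad \bar e_t=\mathcal E(\bar r_t).$$

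The sequence $\bar r$ is nondecreasing, from $\underline r$ to $r_\alpha$. Also $\bar e\ge\mathsf e$, so $Q_t[\bar e]\le Q_t[\mathsf e]$.

If $\bar r_t<\bar r_{t+1}$, then $t\in[B]$ and $\bar r_t=r_t$, so $f^2Q_t[\bar e]\le1$ on $(\bar r_t,\infty)$. Therefore, for every $t$,

$$\bar r_{t+1}-\bar r_t\ge Q_t[\bar e]\,(\bar e_t-\bar e_{t+1}).$$

Write $W_u=W_u[\bar e]$. Summing over $t$ and exchanging the two sums of nonnegative terms gives

$$r_\alpha-\underline r\ge\beta_0\sum_{u\in\mathbb Z}\frac{W_u-W_{u+1}}{W_u}.$$

The sequence $W$ is nonincreasing, from $\gamma+\mathcal E(\underline r)$ to $\gamma+D(\alpha)$. Moreover,

$$W_{u+1}=qW_u+(1-q)(\gamma+\bar e_{u+1})\ge qW_u .$$

The function $1-x+\eta\log x$ is concave and vanishes at $q$ and at $1$. Hence $1-x\ge\eta\log(1/x)$ on $[q,1]$. Applying this to $x=W_{u+1}/W_u$ and telescoping,

$$r_\alpha-\underline r\ge\eta\beta_0\log\frac{\gamma+\mathcal E(\underline r)}{\gamma+D(\alpha)}>\alpha\log\frac{\gamma+\mathcal E(\underline r)}{\gamma+D(\alpha)} .$$

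This says that $\Psi_\alpha(\underline r)<\Psi_\alpha(r_\alpha)$, a contradiction. ∎

*Proof of Theorem 2.* Choose $\delta$ with $(1+3\delta)^3\beta_0\le\beta$ and $\delta\nu\le\epsilon/2$. Then choose $\kappa$ so large that

$$\kappa\ge\frac{\beta(\gamma+\mathcal E(0))}{(1-q)\gamma},\qquad \sum_{k\ge0}\int\min(q^kf^2,b^2)\le\delta\nu,\quad\text{where } b^2=\frac{(1+2\delta)^2(\nu+V_{\max})}\kappa . \tag{9}$$

The second condition can be met by dominated convergence. Given $B$, use Lemma 2 to choose $M\geq1$ with $\mathsf e^{(M)}\le D(\alpha)+\epsilon/2$.

Relabel a block as $\{0,\dots,B\}$, so that $x_0$ now denotes its first state. The estimates below are uniform over blocks. Put $S=\bigcup_{t=0}^BN_t$, so $|S|=o(s\ell)$. A tilde denotes division by $\sqrt{n_t}$.

*Step 1: four properties of the matrices.* Condition on $w$. Fact (G) and a union bound over $\binom pk\le e^{k\ell+k\log(es/k)}$ sets give the first two properties below. Lemma 1(1) gives the third.

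(a) For any $k=o(s)$, uniformly over $|F|\le k$, the columns $\tilde a_{t,j}$, $j\in S\cup F$, together with $\tilde v_t/\sigma$, have Gram matrix $I+o_P(1)$ in operator norm.

(b) All submatrices of $\tilde A_t$ with at most $s$ columns have norm $O_P(1)$, uniformly.

(c) $\tilde A_t(x_t)_{S^c}=o_P(\sqrt s)$.

For a list $J$, define the ideal residual $\rho_t^J=A_t(x_t)_{S\setminus J}+v_t$. Let $z_j^J$ be the score (8) computed from these residuals.

(d) Uniformly in $J$, only $o_P(s)$ coordinates $j\notin S$ have $z_j^J>1+\delta/2$.

To prove (d), condition also on the noise and on the columns in $S$. For fixed $J$, the variables $2\ell(z_j^J)^2$, $j\notin S$, are i.i.d. $\chi^2_{B+1}$. For large $\ell$, each exceeds $2\ell(1+\delta/2)^2$ with probability at most $e^{-(1+\delta)\ell}$. So at least $m$ of them do so with probability at most $(es/m)^me^{-\delta\ell m}$. The ideal residuals depend only on $J\cap S$, which takes $2^{|S|}=e^{o(s\ell)}$ values. A union bound with $m=\lceil cs\rceil$, for any fixed $c>0$, proves (d).

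*Step 2: one round.* Suppose that $J=J_i$ satisfies $|J\setminus S|=o_P(s)$, as $J_0$ does. Put $V_t=\|(x_t)_{J^c}\|^2/s$. We have

$$\tilde y_t=\tilde A_t(x_t)_{J\cap S}+\tilde\rho^J_t+o_P(\sqrt s)$$

by (c). By (a), the projection of $\tilde\rho_t^J$ onto the columns in $J$ is $o_P(\sqrt s)$. Hence the fit on $J$ and its residual satisfy

$$\hat x_t=(x_t)_J+o_P(\sqrt s),\qquad \tilde\rho_t=\tilde\rho_t^J+o_P(\sqrt s),\qquad \|\tilde\rho_t\|^2=s(\nu+V_t+o_P(1)). \tag{10}$$

In particular, the unit vectors along $\rho_t$ and $\rho_t^J$ differ by a vector $\varepsilon_t=o_P(1)$. If $m\le s$ coordinates have $\sqrt s\,|\langle\tilde a_{t,j},\varepsilon_t\rangle|>c$, then (b) gives $mc^2/s\le O_P(1)\|\varepsilon_t\|^2$. As $n_t/(2\ell)=\alpha_ts$, it follows that $|z_j-z_j^J|\le\delta/2$ for all but $o_P(s)$ coordinates. By (d), $|J_{i+1}\setminus S|=o_P(s)$. By induction, (10) holds for each of $J_0,\dots,J_M$.

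Next, (a) and (10) give $\sum_{j\in S\setminus J}(\langle\tilde a_{t,j},\tilde\rho_t\rangle-x_t(j))^2=o_P(s)$. Therefore

$$\sum_{j\in S\setminus J}(z_j-\zeta_j)^2=o_P(s),\qquad\text{where}\quad \zeta_j^2=\sum_{t=0}^B\frac{\alpha_tx_t(j)^2}{\nu+V_t}.$$

Also $\sum_{j\notin S}\zeta_j^2=o(s)$. We conclude that

$$J_{i+1}\text{ contains all but }o_P(s)\text{ of the coordinates with }\zeta_j>1+2\delta. \tag{11}$$

The entries of $x_t$ and $w_t$ are bounded, so the exceptional coordinates carry energy $o_P(s)$.

*Step 3: the first key frame.* Since $\zeta_j^2\ge\kappa x_0(j)^2/(\nu+V_{\max})$, the list $J_1$ contains all but $o_P(s)$ of the coordinates with $|x_0(j)|>b$. By Lemma 1(3) and (9), every list from $J_1$ on has

$$V_0\le\frac1s\sum_j\min(x_0(j)^2,b^2)+o_P(1)\le\delta\nu+o_P(1).$$

*Step 4: comparison with the recursion.* We show by induction on $i\ge1$ that

$$\|(w_t)_{J_i^c}\|^2/s\le\mathsf e_t^{(i)}+o_P(1),\qquad t\in[B]. \tag{12}$$

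The case $i=1$ is trivial. Assume (12) for $i$, and take $J=J_i$. Lemma 1(3) holds simultaneously for all subsets of coordinates, so

$$V_t=q^tV_0+\sum_{u=1}^tq^{t-u}\|(w_u)_{J^c}\|^2/s+o_P(1). \tag{13}$$

With Step 3, this gives $(1-q)(\nu+V_t)\le(1+\delta)W_t+o_P(1)$, where $W_t=W_t[\mathsf e^{(i)}]$.

We have $\gamma\le W_u\le\gamma+\mathcal E(0)$. The first condition in (9) therefore implies

$$\frac\kappa{W_B}\ge\beta\sum_{u\ge B}\frac{q^{u-B}}{W_u},$$

so the last key frame supplies all the terms of $Q_t$ with $u\ge B$. Using Lemma 1(3) once more, for each $t\in[B]$,

$$\zeta_j^2\ge\frac{\beta}{(1+\delta)\beta_0}\,Q_t[\mathsf e^{(i)}]\,w_t(j)^2-\mathrm{err}_j,\qquad \sum_j|\mathrm{err}_j|=o_P(s).$$

The prefactor is at least $(1+3\delta)^2$. By (11), $J_{i+1}$ contains all but $o_P(s)$ of the coordinates with $w_t(j)^2Q_t[\mathsf e^{(i)}]>1$. The remaining entries of $w_t$ have energy $s\,g(Q_t[\mathsf e^{(i)}])+o(s)$. This proves (12) for $i+1$.

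*Step 5: the risks.* Since $\|\tilde y_t\|^2=\sigma^2+\|x_t\|^2+o_P(s)$, the final truncation is inactive with probability $1-o(1)$. By (10), $\hat w_t=(w_t)_{J_M}+o_P(\sqrt s)$. Now (12) and (13) bound both $\|\hat w_t-w_t\|^2/s$ and $(1-q)\|\hat x_t-x_t\|^2/s$ by $D(\alpha)+\epsilon+o_P(1)$. The truncation makes these losses uniformly integrable, so the bounds hold in expectation. The frames estimated by zero contribute $O(B/T)$. ∎

## IV. Application to Calcium Spike Deconvolution

Action potentials are all-or-none events, so we take $w_t\in\{0,1\}^p$ with $s$ ones. Then $1/\gamma$ is the stationary SNR of one measurement. The potential is concave on $[0,1]$ and increasing afterwards. Hence $D(\alpha)$ drops from $1$ to $0$ at

$$\alpha_*=\frac1{\log(1+1/\gamma)} .$$

By Theorem 2, peeling achieves arbitrarily small risk at every average rate above $\alpha_*/\eta$.

We compare this with other designs and with the *dynamic CS* estimator of [1]. With $\theta$ known, that estimator minimizes $\sum_t\|x_t-\theta x_{t-1}\|_1$ under constraints or penalties on the residuals $y_t-A_tx_t$.

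**Theorem 3 (Limits of Other Designs and of Dynamic CS).** *For these spikes:*

1. *If the $A_t$ are arbitrary matrices, independent of the spikes and the noise, with $\mathbb E\|A_t\|_F^2\le n_tp$, then $\mathcal R(\hat w)\to0$ requires $\liminf\bar\alpha\ge\alpha_*$.*
2. *With Gaussian matrices, dynamic CS has $\mathcal R(\hat w)\ge\frac12(1-\sqrt{\bar\alpha})-o(1)$, however it is tuned.*

**Remarks:** The table evaluates these asymptotic rates at the value $\theta=0.95$ used in [1], in units of $2s\log(p/s)$ measurements per frame.

| SNR | Necessary for any method | Sufficient for peeling | Necessary for dynamic CS |
|---|---|---|---|
| 5 dB | 0.701 | 0.738 | 1 |
| 20 dB | 0.217 | 0.228 | 1 |
| 30 dB | 0.145 | 0.153 | 1 |

*Proof.* Part 1 is the standard capacity argument. We have $\mathrm{Cov}(w_t)\preceq(s/p)I$, so $\mathrm{Cov}(x_t)\preceq\frac s{p(1-q)}I$. The Gaussian entropy bound and Jensen's inequality give

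$$I(w;y|A)\le\bar\alpha Ts\ell\log(1+1/\gamma).$$

If the risk vanishes, rounding $\hat w$ makes $o(sT)$ errors in expectation. Fano's inequality then bounds the conditional entropy of $w$ by $o(Ts\ell)$. The entropy of $w$ is at least $Ts\ell$, and the claim follows.

For part 2, note that $\hat w$ has the smallest $\ell_1$-norm among all innovation sequences with the same fitted values $A_t\hat x_t$. By linear programming duality, there are vectors $\lambda_u$ such that $\phi_t=\sum_{u\ge t}\theta^{u-t}A_u^\top\lambda_u$ satisfies $\|\phi_t\|_\infty\le1$, with $\phi_t(j)=1$ whenever $\hat w_t(j)>0$. At every true spike, therefore, $\phi_t(j)\ge1-2(\hat w_t(j)-1)^2$. Summing gives

$$\sum_t\langle\phi_t,w_t\rangle\ge sT-2\sum_t\|\hat w_t-w_t\|^2. \tag{14}$$

Fix an integer $L$ and $\delta\in(0,1)$. Call $t\le T-L$ *good* if the following hold, with $u$ ranging over $t\le u<t+L$:

- (i) $\|\sum_uA_u^\top b_u\|_\infty\ge(1-\delta)\sqrt{2\ell}\,(\sum_u\|b_u\|^2)^{1/2}$ for all vectors $b_u$;
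- (ii) each map $c\mapsto A_u\sum_{0\le k<L}c_kw_{u-k}$ has norm at most $(1+\delta)\sqrt{n_us}$.

Property (ii) has probability $1-o(1)$ by (G) and Lemma 1(3). For (i) we use the $\varepsilon$-net theorem [20]. It states that, with probability $1-\delta'$, a sample of $C\varepsilon^{-1}(m\log(2/\varepsilon)+\log(2/\delta'))$ i.i.d. points in $\mathbb R^m$ meets every half-space of measure at least $\varepsilon$, where $C$ is universal.

Apply this to the $p$ stacked columns, with $m=O(s\ell)$ and $\varepsilon=e^{-(1-\delta)\ell}$. A half-space at distance $(1-\delta)\sqrt{2\ell}$ from the origin has Gaussian measure at least $\varepsilon$ for large $\ell$. Also $p\varepsilon=se^{\delta\ell}\gg s\ell^2$. So (i) has probability $1-o(1)$.

We have $\phi_t-\theta^L\phi_{t+L}=\sum_{t\le u<t+L}\theta^{u-t}A_u^\top\lambda_u$. For good $t$, (i) therefore gives

$$\sum_{t\le u<t+L}q^{u-t}\|\lambda_u\|^2\le\frac{\Lambda^2}{2\ell},\qquad \Lambda=\frac{1+|\theta|^L}{1-\delta}.$$

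Let $c_u$ be the sum of $q^{u-t}$ over good $t$ with $0\le u-t<L$. Then $\sum_uc_u\|\lambda_u\|^2\le T\Lambda^2/(2\ell)$. By (ii) and Cauchy–Schwarz,

$$\sum_{t\text{ good}}\langle\phi_t-\theta^L\phi_{t+L},w_t\rangle\le(1+\delta)\sum_u\|\lambda_u\|\sqrt{c_un_us}\le(1+\delta)\Lambda\,sT\sqrt{\bar\alpha}.$$

The remaining terms of $\sum_t\langle\phi_t,w_t\rangle$ have expectation at most $sT(|\theta|^L+o(1))$. Substitute in (14), then let $L\to\infty$ and $\delta\to0$. ∎

The gain in Theorem 1 depends on changing the matrix. If one Gaussian matrix $A$ with $n$ rows is used throughout, then $y_t-\theta y_{t-1}=Aw_t+v_t-\theta v_{t-1}$. Each entry of this vector has second moment at most $s+(1+q)\sigma^2$. The information per frame is thus at most $\frac n2\log(2+1/\nu)$, however close $\theta$ is to one. On the other hand, Theorem 2 uses independence only within a block, so storing $2B$ matrices is enough.

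## V. Conclusions

In a compressible state-space model with fresh Gaussian measurements, memory helps in two ways. It lowers the effective noise variance by the factor $1-\theta^2$. It also brings the optimal error within reach of a greedy estimator, at a measurement overhead of less than $1/|\theta|$ for every noise level and amplitude profile.

The results are asymptotic and concern random spike positions. The constants $B$, $\kappa$ and $M$ have not been optimized, and we make no claim about performance at the dimensions of current experiments. It remains open whether a polynomial-time estimator can remove the factor $1/\eta$ at fixed $\theta$ with i.i.d. matrices.
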